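# EXACT STEPSIZE CONDITIONS FOR A STOCHASTIC METHOD OF FINDING OPTIMAL SUBMEASURES IN SMOOTH CONCAVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Gaivoronski's method maximizes a concave function of a measure lying between two given measures. It averages threshold measures with stepsizes $\alpha_s$ and adjusts the threshold with stepsizes $\rho_s$. Its convergence theorem requires $\alpha_s/\rho_s\to0$.

This paper finds all deterministic stepsizes for which the method converges almost surely on every concave problem with Lipschitz gradients and a Slater condition, whenever the gradient errors tend to zero and the noise has bounded variance. The conditions are $\sum\alpha_s=\infty$, $\sum\rho_s^2<\infty$, and an approximate bounded variation property of $\alpha_s/\rho_s$. Separation of the time scales is neither necessary nor sufficient. Nonlinear constraints and measures with atoms are allowed. If $\alpha_s/\rho_s$ has a finite limit, uniform continuity of the gradients is enough.

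## CONTENTS

1. INTRODUCTION
2. CHARACTERIZATION OF SOLUTIONS AND MULTIPLIERS
3. STOCHASTIC OPTIMIZATION METHOD AND ITS STEPSIZES
4. PARAMETRIC DEPENDENCE OF THE GRADIENTS ON THE MEASURE
5. EXAMPLES

## 1. INTRODUCTION

Gaivoronski [1] posed problems of the following kind. Given finite measures $H^l\le H^u$ on a measurable space $Y$, find a measure $H$ which solves

$$\max\ \Psi_0(H)\tag{1}$$

subject to

$$\Psi_i(H)=0,\quad 1\le i\le m_0,\qquad \Psi_i(H)\ge0,\quad m_0<i\le m,\tag{2}$$

$$H^l\le H\le H^u.\tag{3}$$

The functions $\Psi_i$ are concave, and those in the equalities are affine. The basic application is finite population sampling [2]. There $H^u$ describes the population, $H$ the part to be observed, and $\Psi_0$ is a function of the information matrix.

For the single constraint $H(Y)=b$, the method of [1] combines a conditional gradient step of size $\alpha_s$ with a stochastic step of size $\rho_s$ for a threshold. Theorem 3 of [1] proves almost sure convergence when $\sum\alpha_s=\infty$, $\sum\rho_s^2<\infty$, and three coupling conditions hold:

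- $\alpha_s/\rho_s\to0$;
- the gradient changes by $o(\rho_s)$ at step $s$;
- the ratio $\alpha_s/\rho_s$ is monotone, or has finite variation, or has increments $o(\alpha_s)$.

Later work also prescribes the relation between the stepsizes. Pronzato and Wang [3] prove convergence of a closely related subsampling algorithm with a faster threshold, under density assumptions. General two-time-scale theory [4–6] assumes that one stepsize is negligible compared with the other. Stolyar's greedy primal-dual algorithm [7,8] is a finite-dimensional method of the same form with equal constant stepsizes. It is asymptotically optimal as this constant tends to zero, also under nonlinear constraints. Wei and Neely [9] bound the expected error of its time averages under linear constraints, with constant stepsizes tuned to the horizon. All of these results give sufficient conditions.

The purpose of this paper is to replace the three coupling conditions by one which is necessary and sufficient. The equivalence concerns convergence on the whole class of problems with Lipschitz gradients and a Slater condition. As in [1], gradient errors may vanish arbitrarily slowly. The ratio $\alpha_s/\rho_s$ need not converge, so a run can pass infinitely often between the regimes of [1] and [7].

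Section 2 collects the duality facts. Section 3 describes the method and proves sufficiency and necessity. Section 4 treats a version which uses one random point per iteration, and Section 5 gives examples.

## 2. CHARACTERIZATION OF SOLUTIONS AND MULTIPLIERS

Let $G$ be the set of measures satisfying (3). Put $H^\Delta=H^u-H^l$, let $\|\cdot\|_1$ be the norm of $L_1(H^\Delta)$, and for $H,H'\in G$ put

$$\|H-H'\|=\operatorname{ess\,sup}\left|\frac{d(H-H')}{dH^\Delta}\right|\le1 .$$

The weak topology on $G$ is generated by the functionals $\int g\,d(H-H^l)$ with $g\in L_1(H^\Delta)$. By the Banach–Alaoglu theorem, $G$ is weakly compact. Multipliers take values in $\Lambda=R^{m_0}\times R_+^{m-m_0}$. We use two assumptions.

**A.** There are functions $g_i(\cdot,H)\in L_1(H^\Delta)$, $0\le i\le m$, and a finite nondecreasing function $\omega$ with $\omega(a)\ge a$ and $\omega(0+)=0$, such that for $H,H'\in G$

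$$\Psi_i(H')\le \ell_i(H,H'):=\Psi_i(H)+\int g_i(y,H)\,d(H'-H),\tag{4}$$

$$\|g_i(\cdot,H)-g_i(\cdot,H')\|_1\le\omega(\|H-H'\|).\tag{5}$$

Equality holds in (4) for $1\le i\le m_0$. The gradients are called *Lipschitz* if $\omega$ can be taken linear.

**B.** There is $\theta>0$ such that $\sup_{H\in G}\sum_{i=1}^m c_i\Psi_i(H)\ge\theta|c|$ for all $c\in\Lambda$.

Assumption B is the Slater condition. If the only equality is $b-H(Y)=0$, it holds when $H^l(Y)<b<H^u(Y)$ and some feasible measure satisfies the inequalities in (2) strictly.

By (4) and (5), the gradients are bounded in $L_1$, and the functions $\Psi_i$ and $\ell_i$ are bounded. Exchanging $H$ and $H'$ in (4) gives

$$0\le\ell_i(H,H')-\Psi_i(H')\le\|H-H'\|\,\omega(\|H-H'\|).\tag{6}$$

For $c\in\Lambda$ define

$$L(H,c)=\Psi_0(H)+\sum_{i=1}^m c_i\Psi_i(H).$$

Define $\ell(H,H',c)$ and $g(y,H,c)$ from $\ell_i$ and $g_i$ in the same way, and put

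$$q(c)=\sup_{H\in G}L(H,c),\qquad D(H,c)=\max_{H'\in G}\ell(H,H',c).$$

The last maximum is attained exactly by the measures $H'\in G$ equal to $H^u$ on $\{g(y,H,c)>0\}$ and to $H^l$ on $\{g(y,H,c)<0\}$. By (4) and B,

$$D(H,c)\ge q(c)\ge\theta|c|-\sup_G|\Psi_0|.\tag{7}$$

The next statement is standard duality; compare Theorem 2 of [1].

**THEOREM 1.** Suppose that A and B hold. Then:

1) Problem (1)–(3) has a solution. Its optimal value $\Psi^*$ equals $\min_\Lambda q$, and the set $\Lambda^*$ of minimizers is nonempty and compact.

2) If $H^*$ is optimal and $c^*\in\Lambda^*$, then $H^*=H^u$ on $\{g(y,H^*,c^*)>0\}$ and $H^*=H^l$ on $\{g(y,H^*,c^*)<0\}$.

**PROOF.** The function $q$ is Lipschitz, and it is coercive by (7). Hence $\Lambda^*$ is nonempty and compact. The function $L(\cdot,c)$ is the infimum over $H$ of the weakly continuous affine functions $\ell(H,\cdot,c)$. It is therefore concave and upper semicontinuous on the compact convex set $G$. Since $L$ is affine in $c$, the minimax theorem [10] gives $\min_\Lambda q=\max_G\inf_\Lambda L$. The inner infimum is $\Psi_0(H)$ for feasible $H$ and $-\infty$ otherwise. This proves 1).

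In 2) we have $\Psi^*\le L(H^*,c^*)\le q(c^*)=\Psi^*$. Thus $H^*$ maximizes $L(\cdot,c^*)$. Applying (6) along segments issuing from $H^*$ shows that it also maximizes $\ell(H^*,\cdot,c^*)$. ∎

## 3. STOCHASTIC OPTIMIZATION METHOD AND ITS STEPSIZES

At each step the method maximizes an estimate of the linearized Lagrangian and moves the measure towards the maximizer. It then corrects the multipliers using the linearized constraints.

Fix deterministic stepsizes $0\le\alpha_s<1$ and $\rho_s>0$. The formal description is as follows.

1. Choose $H^0\in G$ and $c^0\in\Lambda$.

2. At step $s$ obtain estimates $f_i^s$ of $g_i(\cdot,H^s)$, and put $f^s=f_0^s+\sum_{i=1}^m c_i^sf_i^s$. Let $\bar H^s$ equal $H^u$ on $\{f^s>0\}$ and $H^l$ elsewhere.

3. Obtain an estimate $\xi^s$ of the vector $(\ell_i(H^s,\bar H^s))_{i=1}^m$. With $\Pi_\Lambda$ the Euclidean projection, put

$$H^{s+1}=(1-\alpha_s)H^s+\alpha_s\bar H^s,\tag{8}$$

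$$c^{s+1}=\Pi_\Lambda(c^s-\rho_s\xi^s).\tag{9}$$

For the single equality $b-H(Y)=0$, this is the method (30)–(31) of [1], and $c^s$ is its threshold. Nonlinear constraints are treated by linearization, in the manner of [8].

The variables $H^s,c^s,f_i^s$ are adapted to a filtration $\mathcal F_s$, and $\xi^s$ is $\mathcal F_{s+1}$-measurable. Put $e^s=E(\xi^s\mid\mathcal F_s)$. The estimates are called *admissible* if, almost surely and for each $i$,

$$\|f_i^s-g_i(\cdot,H^s)\|_1\to0,\qquad e_i^s-\ell_i(H^s,\bar H^s)\to0,\qquad \sup_sE(|\xi^s|^2\mid\mathcal F_s)<\infty .$$

We say that the method *converges* if, almost surely,

$$\begin{gathered}\Psi_0(H^s)\to\Psi^*,\qquad \operatorname{dist}(c^s,\Lambda^*)\to0,\\ \Psi_i(H^s)\to0\ \ (1\le i\le m_0),\qquad \liminf_s\Psi_i(H^s)\ge0\ \ (i>m_0).\end{gathered}\tag{10}$$

For an interval of integers $I=[k,t)$ write $\alpha(I)=\alpha[k,t)=\sum_{k\le s<t}\alpha_s$. The same notation is used for $\rho$ and for other finite sets. An interval is *late* if its left endpoint is sufficiently large.

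**DEFINITION.** The stepsizes are *compatible* if for every $\varepsilon>0$ there are $M<\infty$ and numbers $r_s\in[0,M]$ such that, for all finite intervals $I$,

$$\sum_{s\in I}|\alpha_s-r_s\rho_s|\le\varepsilon\,(1+\alpha(I)),\qquad \sum_{s\in I}|r_{s+1}-r_s|\le M\,(1+\alpha(I)).\tag{11}$$

It is enough to check (11) on late intervals: on an initial segment one can put $r_s=\alpha_s/\rho_s$ and enlarge $M$. For $\varepsilon\le1/2$, (11) implies

$$\alpha(I)\le2\varepsilon+2M\rho(I).\tag{12}$$

**THEOREM 2.** Assume the following.

1. A and B hold.
2. The estimates are admissible.
3. $\sum\alpha_s=\infty$, $\sum\rho_s^2<\infty$, and the stepsizes are compatible.
4. The gradients are Lipschitz, or $\alpha_s/\rho_s$ has a finite limit.

Then:

1) The method (8)–(9) converges, and $D(H^s,c^s)\to\Psi^*$ almost surely.

2) Almost surely, every weak accumulation point $H^*$ of $H^s$ is optimal. It has the representation of Theorem 1 for every accumulation point $c^*$ of $c^s$.

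The converse needs only one problem, which we call the *test problem*. In it $Y$ is a single point, $H^l=0$, $H^u(Y)=1$, $\Psi_0=0$, and the only constraint is $\Psi_1(H)=\frac12-H(Y)=0$. It satisfies A and B and has constant gradients.

**THEOREM 3.** If the method converges on the test problem for all initial points and all admissible estimates, then condition 3 of Theorem 2 holds.

Consequently, condition 3 is necessary and sufficient for convergence on all problems satisfying A and B with Lipschitz gradients, for all initial points and all admissible estimates.

Theorem 2 contains Theorem 3 of [1], apart from the cases $b=H^l(Y)$ and $b=H^u(Y)$, where only one measure is feasible. Indeed, the gradient in [1] is sequentially continuous from the weakly sequentially compact set $G$ into $L_\infty$, which implies (5). Also $\alpha_s/\rho_s\to0$ there, and each of the three regularity alternatives gives (11) with $r_s=\alpha_s/\rho_s$.

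Theorem 3 does not say that every individual problem requires compatibility. Nor do we determine the exact condition when both alternatives in condition 4 fail.

The proof of Theorem 2 uses the Lyapunov function $D_s=D(H^s,c^s)$, whose definition does not involve the stepsizes. This choice is related to the dual interpretation of conditional gradient methods in [11]. Comparing a stretch of iterates with its first member is a device used in [12]. We need four lemmas, in which the assumptions of Theorem 2 are in force. Note that (12) and condition 3 give $\alpha_s\to0$ and $\sum\rho_s=\infty$.

We use the Robbins–Siegmund theorem [13] in the following form. Let $V_s,a_s,b_s$ be nonnegative and adapted, with $E(V_{s+1}\mid\mathcal F_s)\le V_s-a_s+b_s$ and $\sum b_s<\infty$ almost surely. Then almost surely $V_s$ has a finite limit and $\sum a_s<\infty$.

Put $z_s(c)=(c^s-c)\cdot e^s$ and $\Lambda_R=\{c\in\Lambda:|c|\le R\}$.

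**LEMMA 1.** Almost surely the sequence $c^s$ is bounded, and for every $R$

$$\sum_{s=k}^{t-1}\rho_sz_s(c)\le\tfrac12|c^k-c|^2-\tfrac12|c^t-c|^2+o(1)\tag{13}$$

as $k\to\infty$, uniformly in $t\ge k$ and $c\in\Lambda_R$.

**PROOF.** The measure $\bar H^s$ maximizes $\int f^s\,d(H-H^l)$ over $G$. Therefore

$$0\le D_s-\ell(H^s,\bar H^s,c^s)\le\|f^s-g(\cdot,H^s,c^s)\|_1=o(1)(1+|c^s|).\tag{14}$$

With (7) this gives $c^s\cdot e^s\ge\theta|c^s|-C-o(1)(1+|c^s|)$ for a nonrandom $C$. So there is a nonrandom $R_0$ such that, almost surely for all large $s$, $|c^s|\ge R_0$ implies $c^s\cdot e^s\ge0$.

The function $V(c)=(|c|-R_0)_+^2$ has a 2-Lipschitz gradient and is not increased by $\Pi_\Lambda$. Hence

$$E(V(c^{s+1})\mid\mathcal F_s)\le V(c^s)-\rho_s\nabla V(c^s)\cdot e^s+\rho_s^2E(|\xi^s|^2\mid\mathcal F_s).$$

Almost surely the second term on the right is positive only finitely often, and the third is summable. By the Robbins–Siegmund theorem, $c^s$ is bounded.

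Put $\zeta^s=\xi^s-e^s$. The martingale series $\sum\rho_s\zeta^s$ and $\sum\rho_sc^s\cdot\zeta^s$ converge almost surely, since their conditional variances are summable. The series $\sum\rho_s^2|\xi^s|^2$ also converges, since the conditional means of its terms are summable. Now (13) follows by summing

$$|c^{s+1}-c|^2\le|c^s-c|^2-2\rho_sz_s(c)-2\rho_s(c^s-c)\cdot\zeta^s+\rho_s^2|\xi^s|^2.\qquad∎$$

From now on fix a sample path on which admissibility and Lemma 1 hold. Take any $R$ such that $\Lambda_R$ contains $\Lambda^*$ and all $c^s$. Constants $C$ may depend on the path and on $R$. A term $o(1)$ tends to zero as the smallest index involved tends to infinity. It does so uniformly in the other indices and in $c\in\Lambda_R$, with auxiliary parameters held fixed.

Let $X=\max_{k\le j\le t}|c^j-c^k|$. Inequality (13) on $[k,j)$ with $c=c^k$ gives $X^2\le CX\rho[k,t)+o(1)$. Together with (8), this yields

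$$|c^t-c^k|\le C\rho[k,t)+o(1),\qquad\|H^t-H^k\|\le\alpha[k,t).\tag{15}$$

Assumption A gives, for $c,c'\in\Lambda_R$,

$$|\ell(H,H'',c)-\ell(H',H'',c')|\le C\big(\omega(\|H-H'\|)+|c-c'|\big),\tag{16}$$

and the same bound holds for $|D(H,c)-D(H',c')|$. From (14) and (6), respectively,

$$D_s=\ell(H^s,\bar H^s,c)+z_s(c)+o(1),\tag{17}$$

$$L(H^{s+1},c)=(1-\alpha_s)L(H^s,c)+\alpha_s\ell(H^s,\bar H^s,c)+o(1)\alpha_s.\tag{18}$$

For $s\ge k$ define the bounded quantities

$$P_{k,s}=\ell(H^s,\bar H^s,c^k)-\ell(H^k,\bar H^s,c^k).$$

Since $\ell(H^k,\bar H^s,c^k)\le D_k$, (17) implies

$$D_s-D_k\le P_{k,s}+z_s(c^k)+o(1).\tag{19}$$

Moreover,

$$|P_{k,s}|\le C\omega(\alpha[k,s)),\qquad\sum_{s=k}^{t-1}\alpha_sP_{k,s}\le o(1)\,\alpha[k,t).\tag{20}$$

The first bound follows from (15) and (16). For the second, put $B_s=\ell(H^k,H^s,c^k)-L(H^s,c^k)$. Then $B_s\ge0$ and $B_k=0$. Since $\ell$ is affine in its second argument, (18) gives

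$$B_{s+1}=(1-\alpha_s)B_s-\alpha_sP_{k,s}+o(1)\alpha_s.$$

Thus $\alpha_sP_{k,s}\le B_s-B_{s+1}+o(1)\alpha_s$, and the sum telescopes.

The first term on the right of (19) is controlled with the weights $\alpha_s$, and the second with the weights $\rho_s$. The next two lemmas use compatibility to pass between these weights.

**LEMMA 2.** For every $S>0$, uniformly over intervals with $\rho[k,t)\le S$,

$$D_t\le D_k-|c^t-c^k|^2/S+o(1).$$

**PROOF.**

**1.** Fix $\varepsilon\le1/2$, the corresponding $M$ and $r_s$, and $h\in(0,1]$. Put

$$w(J)=\sum_{s\in J}\big(|\alpha_s-r_s\rho_s|+h|r_{s+1}-r_s|\big).$$

We claim that, for nonempty $J=[p,p')$ with $\rho(J)\le2h$,

$$\sum_{s\in J}\rho_sP_{p,s}\le Ch\,w(J)+o(1).\tag{21}$$

If $\alpha_s/\rho_s\to0$, this follows from the first bound in (20). If $\alpha_s/\rho_s\to a\in(0,\infty)$, it follows from the second, since $\rho_s=\alpha_s/a+o(1)\rho_s$.

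In the Lipschitz case put $a=\alpha(J)/\rho(J)$. If $a=0$, all $P_{p,s}$ in the sum vanish. Otherwise (20) gives

$$a\sum_J\rho_sP_{p,s}\le o(1)\alpha(J)+C\alpha(J)\sum_J|\alpha_s-a\rho_s|.$$

Since $|a-r_p|\rho(J)\le\sum_J|\alpha_s-r_p\rho_s|$, we have

$$\sum_J|\alpha_s-a\rho_s|\le2\sum_J|\alpha_s-r_p\rho_s|\le4w(J).$$

Division by $a$ proves (21).

**2.** Put $\tau_s=\rho[0,s)$, and define $s(\tau)$ by $\tau_{s(\tau)}\le\tau<\tau_{s(\tau)+1}$. Write

$$\hat D(\tau)=D_{s(\tau)},\qquad\hat c(\tau)=c^{s(\tau)},\qquad J_\tau=[s(\tau),s(\tau+h)).$$

Then $\rho(J_\tau)=h+o(1)$. Sum (19), with initial index $s(\tau)$, over $J_\tau$ with the weights $\rho_s$. By (13), (21) and $\rho_s\to0$,

$$\int_0^h\big(\hat D(\tau+\sigma)-\hat D(\tau)\big)\,d\sigma\le-\tfrac12|\hat c(\tau+h)-\hat c(\tau)|^2+Ch\,w(J_\tau)+o(1).\tag{22}$$

Integrate (22) over $\tau\in[\tau_k,\tau_t]$ and multiply by $2/h^2$. We estimate the three main terms. Constants $C_S$ may depend on $S$, but not on $\varepsilon$ or $h$.

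The left side becomes the weighted mean

$$\frac2{h^2}\int_0^h(h-\sigma)\big(\hat D(\tau_t+\sigma)-\hat D(\tau_k+\sigma)\big)\,d\sigma.$$

By (12), (15) and (16), it differs from $D_t-D_k$ by at most $C(h+\omega(2\varepsilon+2Mh))+o(1)$.

The Cauchy–Schwarz inequality and (15) give

$$\begin{aligned}\frac1{h^2}\int_{\tau_k}^{\tau_t}|\hat c(\tau+h)-\hat c(\tau)|^2d\tau&\ge\frac1S\left|\frac1h\int_0^h\big(\hat c(\tau_t+\sigma)-\hat c(\tau_k+\sigma)\big)d\sigma\right|^2\\&\ge\frac{|c^t-c^k|^2}S-C_Sh-o(1).\end{aligned}$$

Finally, an index $s$ belongs to $J_\tau$ only if $\tau\in[\tau_{s+1}-h,\tau_{s+1})$. All the intervals $J_\tau$ involved lie in one interval $I$ with $\rho(I)\le S+1$. Inequality (12) with $\varepsilon=1/2$ gives $\alpha(I)\le C_S$. Hence

$$\frac1h\int_{\tau_k}^{\tau_t}w(J_\tau)\,d\tau\le w(I)\le C_S(\varepsilon+Mh).$$

Choose $h$ with $(M+1)h\le\varepsilon$. The asserted inequality then holds up to $C_S\,\omega(4\varepsilon)+o(1)$, and $\varepsilon$ is arbitrary. ∎

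Lemma 2 cannot simply be summed. An interval of bounded $\alpha$-length may have arbitrarily large $\rho$-length, and the errors need not be summable. We therefore treat separately the stretches on which the multipliers hardly move.

Cut the nonnegative integers into consecutive *blocks*, ending each block as soon as its $\rho$-length reaches 1. Late blocks have $\rho$-length at most 2. The *pieces* of an interval are its nonempty intersections with the blocks. The *oscillation* of a piece $[k,t)$ is $\max_{k\le s,s'\le t}|c^s-c^{s'}|$.

A *window sequence* is a sequence of intervals $I_n=[k_n,t_n)$ with $k_n\to\infty$ and $\sup_n\alpha(I_n)<\infty$. Sets $Q_n$ are *quiet* in $I_n$ if each is a union of pieces of $I_n$ and the largest oscillation of these pieces tends to zero. For any subintervals $I_n'\subset I_n$, the sets $Q_n\cap I_n'$ are then quiet in $I_n'$.

The next lemma takes the place of the summation by parts in Lemma 1 of [1].

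**LEMMA 3.** Let $Q_n$ be quiet in a window sequence $I_n$. Then, uniformly in $c\in\Lambda_R$ and in subintervals $I'\subset I_n$,

$$\sum_{s\in Q_n\cap I'}\alpha_sz_s(c)\le o(1).$$

**PROOF.** By the preceding observation, it is enough to treat $I'=I_n$. Let $\alpha(I_n)\le T$, and fix $\varepsilon,M,r_s$ as in (11). By (13), there are numbers $0\le\eta_n\to0$ such that $\sum\rho_sz_s(c)\le\eta_n$ on every subinterval of every piece $J\subset Q_n$.

For $a\ge0$, let $N(a)$ be the number of maximal intervals in $\{s\in J:r_s>a\}$. If $a<\min_Jr_s$, then $N(a)=1$. Otherwise $N(a)$ is at most the number of neighbouring pairs in $J$ for which exactly one of $r_s,r_{s+1}$ exceeds $a$. Therefore

$$\begin{aligned}\sum_Jr_s\rho_sz_s(c)&=\int_0^\infty\sum_{s\in J,\ r_s>a}\rho_sz_s(c)\,da\le\eta_n\int_0^\infty N(a)\,da\\&\le\eta_n\Big(\min_Jr_s+\sum_J|r_{s+1}-r_s|\Big).\end{aligned}$$

All but at most two pieces have $\rho(J)\ge1$, and for them $\min_Jr_s\le\sum_Jr_s\rho_s$. Summing over the pieces and using (11), we get

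$$\sum_{Q_n}r_s\rho_sz_s(c)\le\eta_n\big(2M+T+(\varepsilon+M)(1+T)\big)\to0.$$

Replacing $r_s\rho_s$ by $\alpha_s$ changes the sum by at most $C\varepsilon(1+T)$, and $\varepsilon$ is arbitrary. ∎

**LEMMA 4.** For every window sequence, $D_{t_n}\le D_{k_n}+o(1)$.

**PROOF.**

**1.** We first show that, uniformly in $t\ge k$,

$$D_t\le D_k+C\omega(\alpha[k,t))+o(1).\tag{23}$$

Fix $S>0$. For large $t$, let $[p,t)$ be the shortest interval ending at $t$ with $\rho[p,t)\ge S$. Its $\rho$-length is at most $S+1$. By (13), for each $c\in\Lambda_R$ there is $s\in[p,t)$ with $z_s(c)\le2R^2/S+o(1)$. For this $s$, Lemma 2 and (17) give

$$D_t\le D_s+o(1)\le D(H^s,c)+2R^2/S+o(1).\tag{24}$$

If $\rho[k,t)\ge S$, then $s\ge k$; we take $c=c^k$ and apply (15) and (16). If $\rho[k,t)<S$, we apply Lemma 2 directly. Since $S$ is arbitrary, (23) follows.

**2.** Let $Q_n$ be quiet in a window sequence $I_n$, and put $\nu(J)=\alpha(J\setminus Q_n)$. Suppose that the gradients are Lipschitz or that $Q_n=I_n$. We claim that, for each $\kappa\in(0,1]$,

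$$D_{t_n}-D_{k_n}\le\kappa\,\alpha(I_n)+C_\kappa\,\nu(I_n)+o(1),\qquad C_\kappa=16C_0^2/\kappa.\tag{25}$$

In the Lipschitz case, $C_0\ge1$ is chosen so that $C\omega(a)\le C_0a$ in (20) and (23). In the other case take $C_0=1$.

Suppress the index $n$, and put

$$Z_s=D_s-\kappa\,\alpha[k,s)-C_\kappa\,\nu[k,s).$$

If (25) fails, then $Z_t-Z_k\ge\gamma>0$ along a subsequence. Let $p$ minimize $Z_s$ over $k\le s\le t$, and put $a=\alpha[p,t)$ and $v=\nu[p,t)$. Since $Z_t-Z_p\ge\gamma$, (23) gives

$$\gamma+C_\kappa v\le C\omega(a)+o(1).$$

So, for large $n$, $a$ is bounded away from zero and $v\le\kappa a/(16C_0)\le a/2$. When $Q_n=I_n$, we simply have $v=0$.

Let $Q'=Q_n\cap[p,t)$. By (19), Lemma 3 and (20),

$$\sum_{Q'}\alpha_s(D_s-D_p)\le\sum_{Q'}\alpha_sP_{p,s}+o(1)\le C_0av+o(1)\le\frac{\kappa a^2}{16}+o(1).$$

On the other hand, the choice of $p$ gives $D_s-D_p\ge\kappa\,\alpha[p,s)$ for $p\le s\le t$. Since $\alpha_s\to0$,

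$$\sum_{Q'}\alpha_s(D_s-D_p)\ge\frac\kappa2\Big((a-v)^2-\sum_{Q'}\alpha_s^2\Big)\ge\frac{\kappa a^2}8-o(1).$$

This contradiction proves (25).

**3.** Suppose that $\alpha_s/\rho_s$ has a finite limit. If the limit is positive, then $\rho(I_n)$ is bounded and Lemma 2 applies.

If the limit is zero, then $\alpha[p,t)=o(1)$ in (24). Letting $S\to\infty$ gives $D_t\le D(H^t,c)+o(1)$, uniformly in $c\in\Lambda_R$. When $\rho[t,t')\le2$, the choice $c=c^{t'}$ gives $D_t\le D_{t'}+o(1)$. Lemma 2 then gives $|c^{t'}-c^t|=o(1)$. Thus the whole of $I_n$ is quiet. Apply (25) with $Q_n=I_n$ and let $\kappa\to0$.

**4.** Suppose that the gradients are Lipschitz. We separate large, intermediate and small pieces, as in Lions' concentration-compactness method. Let $\alpha(I_n)\le T$, and assume that $D_{t_n}-D_{k_n}\ge\gamma>0$ along a subsequence.

List the pieces of $I_n$ as $J_{n,1},J_{n,2},\dots$, in order of decreasing oscillation $\delta_{n,1}\ge\delta_{n,2}\ge\dots$. Complete the list with empty sets of oscillation zero. Split $J_{n,j}$ at two indices realizing its oscillation, and apply Lemma 2 to the three parts. This shows that the increment of $D_s$ across $J_{n,j}$ is at most $-\delta_{n,j}^2/2+o(1)$.

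For fixed $N$, removing the first $N$ pieces leaves at most $N+1$ intervals. Applying (23) to them, we obtain

$$\frac N2\,\delta_{n,N}^2\le D_{k_n}-D_{t_n}+C_0T+o(1)\le C_0T+o(1).$$

Since $\delta_{n,j}$ is nonincreasing in $j$, it follows that $\delta_{n,N_n}\to0$ whenever $N_n\to\infty$.

Pass to a subsequence along which $\alpha(J_{n,j})\to\mu_j$ for every $j$. Then $\sum\mu_j\le T$. Given $\varepsilon>0$, choose $N$ with $\sum_{j>N}\mu_j<\varepsilon$. Next choose $N_n\to\infty$ so slowly that

$$\sum_{N<j\le N_n}\alpha(J_{n,j})\le2\varepsilon.$$

The sets $Q_n=\bigcup_{j>N_n}J_{n,j}$ are quiet. Apply Lemma 2 to the first $N$ pieces, and (25) to each of the at most $N+1$ remaining intervals. In the limit this gives

$$\gamma\le\kappa T+2C_\kappa\varepsilon.$$

Letting first $\varepsilon\to0$ and then $\kappa\to0$ yields a contradiction. ∎

**PROOF OF THEOREM 2.**

**1.** Let $\bar D=\limsup D_s$, and take any sequence $t_n\to\infty$ with $D_{t_n}\to\bar D$. Fix $T>0$, and let $k_n$ be the largest index with $\alpha[k_n,t_n)\ge T$. Then $I_n=[k_n,t_n)$ is a window sequence.

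Lemma 4, applied to final subintervals of $I_n$, gives $D_s\ge D_{t_n}-o(1)$ uniformly for $k_n\le s\le t_n$. By the definition of $\bar D$, we therefore have $D_s=\bar D+o(1)$ uniformly in this range. Lemma 2 now shows that the whole of $I_n$ is quiet.

**2.** Put

$$\pi_s=\prod_{s<j<t_n}(1-\alpha_j),\qquad\pi=\prod_{j\in I_n}(1-\alpha_j)\le e^{-T}.$$

Then $\sum_{I_n}\alpha_s\pi_s=1-\pi$. Iterating (18) and using (17), we get

$$L(H^{t_n},c)=\pi L(H^{k_n},c)+\sum_{I_n}\alpha_s\pi_s\big(D_s-z_s(c)\big)+o(1).$$

The numbers $\pi_s$ are nonnegative and nondecreasing, and the last one equals 1. Hence $\sum_{I_n}\alpha_s\pi_sz_s(c)$ is a convex combination of the sums of $\alpha_sz_s(c)$ over final subintervals of $I_n$. By Lemma 3, it is at most $o(1)$. Consequently

$$\liminf_nL(H^{t_n},c)\ge\bar D-Ce^{-T},$$

where $C$ does not depend on $T$. Since $T$ and $R$ can be arbitrarily large,

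$$\liminf_nL(H^{t_n},c)\ge\bar D\qquad\text{for all }c\in\Lambda.\tag{26}$$

**3.** For $c^*\in\Lambda^*$ we have $L(\cdot,c^*)\le\Psi^*$, so (26) gives $\bar D\le\Psi^*$. But $D_s\ge q(c^s)\ge\Psi^*$. Therefore $D_s\to\Psi^*$ and $q(c^s)\to\Psi^*$. Since $c^s$ is bounded and $q$ is continuous, $\operatorname{dist}(c^s,\Lambda^*)\to0$.

We may now take $t_n=n$ in (26), which gives

$$\liminf_sL(H^s,c)\ge\Psi^*\qquad\text{for all }c\in\Lambda.$$

Taking $c$ equal to $N$ times the $i$th unit vector and letting $N\to\infty$ gives $\liminf\Psi_i(H^s)\ge0$. For $i\le m_0$ the opposite sign is also allowed, so $\Psi_i(H^s)\to0$.

The choice $c=0$ gives $\liminf\Psi_0(H^s)\ge\Psi^*$. Conversely,

$$\Psi_0(H^s)\le\Psi^*-\sum_{i=1}^mc_i^*\Psi_i(H^s)\le\Psi^*+o(1).$$

This proves (10). Assertion 2) follows from Theorem 1, because the functions $\Psi_i$ are weakly upper semicontinuous and those in the equalities are weakly continuous. ∎

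**PROOF OF THEOREM 3.** In the test problem $q(c)=|c|/2$, so convergence means that $x_s:=H^s(Y)\to\frac12$ and $c^s\to0$. Take $f_1^s=-1$ and $\xi^s=\frac12-\bar H^s(Y)+\zeta^s$. The method becomes

$$v_s=\mathbf 1\{f_0^s>c^s\},\qquad x_{s+1}=x_s+\alpha_s(v_s-x_s),\qquad c^{s+1}=c^s+\rho_s(v_s-\tfrac12-\zeta^s).$$

Any deterministic $f_0^s\to0$, together with any independent centred $\zeta^s$ of bounded variance, is admissible.

**1.** Suppose that $\sum\rho_s^2=\infty$. Take $f_0^s=0$, and put $p_s=\rho_s^2/(1+\rho_s)^2$. Let $\zeta^s$ equal each of $\pm(1+1/\rho_s)$ with probability $p_s/2$, and zero otherwise. Its variance is 1, and $\sum p_s=\infty$. By the Borel–Cantelli lemma, $|c^{s+1}-c^s|\ge1$ infinitely often, contrary to convergence. Hence $\sum\rho_s^2<\infty$.

From now on take $\zeta^s=0$. Two runs with $f_0^s=0$ and the same $c^0$, started at $x_0=0$ and $x_0=1$, differ by $\prod_{j<s}(1-\alpha_j)$. This product must tend to zero. Since all $\alpha_j<1$, we get $\sum\alpha_s=\infty$.

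**2.** Let $\sigma_s\in\{-1,1\}$ be any deterministic sequence for which $\sum\rho_s\sigma_s$ converges. Put

$$c^s=-\frac12\sum_{j\ge s}\rho_j\sigma_j,\qquad f_0^s=c^s+\frac{\sigma_s}{s+1}.$$

These formulas describe an admissible run with $v_s=(1+\sigma_s)/2$. Hence $x_s\to\frac12$. Since

$$\sum_{s=k}^{t-1}\alpha_s\sigma_s=2(x_t-x_k)+2\sum_{s=k}^{t-1}\alpha_s(x_s-\tfrac12),$$

it follows that

$$\frac{\sum_{s\in I_n}\alpha_s\sigma_s}{1+\alpha(I_n)}\to0\tag{27}$$

for any finite intervals $I_n$ whose left endpoints tend to infinity. Also $\sum\rho_s=\infty$, since otherwise we could take $\sigma_s\equiv1$ and obtain $x_s\to1$.

**3.** The rest is a gliding hump argument, as in classical summability theory. Suppose that (11) cannot be satisfied for some $\varepsilon\in(0,1]$. We claim that for every $h>0$ there are arbitrarily late intervals $I$ and numbers $\beta_s\in[-1,1]$, $s\in I$, with

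$$\max_t\Big|\sum_{s\in I,\ s<t}\rho_s\beta_s\Big|\le2h,\qquad\sum_{s\in I}\alpha_s\beta_s\ge\frac\varepsilon6\,(1+\alpha(I)).\tag{28}$$

Cut the nonnegative integers into consecutive cells, ending each cell as soon as its $\rho$-length reaches $h$. Late cells $J$ satisfy $h\le\rho(J)\le2h$. If infinitely many cells have $\alpha(J)>1$, take a late one as $I$ and put $\beta_s=1$.

Otherwise $\alpha(J)\le1$ for all late cells. Put $r_s=\alpha(J)/\rho(J)$ for $s\in J$. On late intervals $I'$ we have $r_s\le1/h$ and

$$\sum_{I'}|r_{s+1}-r_s|\le\frac2h\,(\alpha(I')+2).$$

So the first inequality in (11) must fail on arbitrarily late intervals $I'$. Let $I$ be the union of the cells meeting such an $I'$. Then $1+\alpha(I)\le3(1+\alpha(I'))$.

On each cell $J\subset I$ put $\chi_s=\operatorname{sign}(\alpha_s-r_s\rho_s)$ and

$$\beta_s=\frac12\Big(\chi_s-\frac1{\rho(J)}\sum_{j\in J}\rho_j\chi_j\Big).$$

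Then $\sum_J\rho_s\beta_s=0$, which gives the first part of (28). Since $r_s$ is constant on $J$ and $\sum_J(\alpha_s-r_s\rho_s)=0$,

$$\sum_J\alpha_s\beta_s=\sum_J(\alpha_s-r_s\rho_s)\beta_s=\frac12\sum_J|\alpha_s-r_s\rho_s|.$$

Summing over the cells gives the second part.

**4.** Choose successive disjoint intervals $I_n$ satisfying (28) with $h=2^{-n}$, and put $\beta_s=0$ outside them. Then $\sum\rho_s\beta_s$ converges.

Let $\sigma_s$ be independent random signs with means $\beta_s$. Since $\sum\rho_s^2<\infty$, the series $\sum\rho_s\sigma_s$ converges almost surely. Step 2 applies to each such realization, so (27) holds almost surely. The quotients in (27) are bounded by 1 in absolute value, so their expectations tend to zero. By (28), these expectations are at least $\varepsilon/6$. This contradiction proves compatibility.

The last assertion of the theorem now follows from Theorem 2. ∎

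## 4. PARAMETRIC DEPENDENCE OF THE GRADIENTS ON THE MEASURE

In sampling problems the functions $\Psi_i$ depend on finitely many moments, so $H^s$ need not be stored. Suppose that $H^\Delta(Y)>0$ and

$$\Psi_i(H)=\Phi_i(a(H)),\qquad a(H)=a_0+\int\varphi(y)\,d(H-H^l)\in R^d.$$

A mass constraint is included by taking one coordinate of $\varphi$ equal to 1.

Choose $u^0\in R^d$, and draw independent points $y^s$ with distribution $H^\Delta/H^\Delta(Y)$. Following Section 4 of [1], use

$$\begin{aligned}f_i^s(y)&=\nabla\Phi_i(u^s)\cdot\varphi(y),\\ \eta^s&=a_0+H^\Delta(Y)\,\varphi(y^s)\,\mathbf 1\{f^s(y^s)>0\},\\ \xi_i^s&=\Phi_i(u^s)+\nabla\Phi_i(u^s)\cdot(\eta^s-u^s),\\ u^{s+1}&=(1-\alpha_s)u^s+\alpha_s\eta^s.\end{aligned}\tag{29}$$

Together with (9), this is a recursion for $(u^s,c^s)$ alone.

**THEOREM 4.** Assume B, condition 3 of Theorem 2, and the following.

1. $\int|\varphi|^2dH^\Delta<\infty$ and $\sum\alpha_s^2<\infty$.
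2. The functions $\Phi_i$ are concave and continuously differentiable on $R^d$, and affine for $1\le i\le m_0$.
3. All $\nabla\Phi_i$ are locally Lipschitz, or $\alpha_s/\rho_s$ has a finite limit.

Then $u^s-a(H^s)\to0$ almost surely, and the conclusions of Theorem 2 hold.

**PROOF.** We have $|a(H)-a(H')|\le\|H-H'\|\int|\varphi|\,dH^\Delta$. Hence $a(G)$ is bounded, and A holds with $g_i(y,H)=\nabla\Phi_i(a(H))\cdot\varphi(y)$. Condition 4 of Theorem 2 holds as well.

The vector $\eta^s$ has conditional mean $a(\bar H^s)$ and uniformly bounded conditional variance. Thus $V_s=|u^s-a(H^s)|^2$ satisfies

$$E(V_{s+1}\mid\mathcal F_s)\le(1-\alpha_s)V_s+C\alpha_s^2.$$

By the Robbins–Siegmund theorem, $V_s$ converges and $\sum\alpha_sV_s<\infty$. Since $\sum\alpha_s=\infty$, we get $V_s\to0$. In particular, $u^s$ is bounded. The functions $\Phi_i$ and $\nabla\Phi_i$ are uniformly continuous on bounded sets, so the estimates (29) are admissible. Theorem 2 applies. ∎

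Theorem 4 of [1] requires bounded $\varphi$, a single mass constraint and separated time scales. None of these is needed here.

## 5. EXAMPLES

**Power stepsizes.** Let $\alpha_s=(s+2)^{-a}$ and $\rho_s=\kappa(s+2)^{-a'}$, with $a,a',\kappa>0$. Condition 3 of Theorem 2 holds exactly when

$$\tfrac12<a'\le a\le1.$$

Indeed, for $a'\le a$ the ratio is bounded and monotone, while for $a'>a$ and $a\le1$ inequality (12) fails. The theorem of [1] requires $a'<a$. In particular, both stepsizes may be of order $1/s$, with any $\kappa$. For their related algorithm, Pronzato and Wang [3, Remark 3.1(ii)] report numerical evidence that a threshold stepsize with exponent one works when combined with an adaptive rule.

**Irregular ratios.** If $\alpha_s/\rho_s$ has a positive finite limit, then (11) holds on late intervals with $r_s$ equal to that limit. No restriction on the variation of the ratio is needed.

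The ratio may also have no limit. Let

$$\rho_s=\frac1{s+2},\qquad\alpha_s=\frac{\sin^2\log(s+2)}{s+2}.$$

For $r_s=\alpha_s/\rho_s$ we have $|r_{s+1}-r_s|\le\rho_s$. Comparison with an integral gives $\alpha(I)=\rho(I)/2+O(1)$, uniformly in $I$. So condition 3 holds, although every point of $[0,1]$ is an accumulation point of the ratio.

**Separated time scales without convergence.** Take the test problem with exact gradients and no noise. Let $\rho_s=(s+1)^{-2/3}$. Let $\alpha_s=2/(s+3)$ for even $s$ and $\alpha_s=1/(s+3)$ for odd $s$. Then $\sum\alpha_s=\infty$, $\sum\rho_s^2<\infty$ and $\alpha_s/\rho_s\to0$. The numbers

$$c^s=-\frac12\sum_{j\ge s}(-1)^j\rho_j$$

are negative for even $s$ and positive for odd $s$. They therefore form a run of the method in which $v_s=1,0,1,0,\dots$. Two consecutive steps give

$$x_{2j+2}-\tfrac23=(1-\alpha_{2j})(1-\alpha_{2j+1})\big(x_{2j}-\tfrac23\big)+O(j^{-2}).$$

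Hence $H^s(Y)\to2/3$, whereas the constraint requires $1/2$.
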